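\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OD}{\mathcal{OD}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\uc}{\underline{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The detection boundary for epidemic changes in general integer-valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We consider an epidemic change in a count time series for which only the conditional mean is modelled. Under the null hypothesis, the process is merely stationary and ergodic, with a moment of order $p>2$. The test of Diop and Kengne is known to detect a fixed change that lasts a fixed fraction of the $n$ observations. We determine how short and how weak the epidemic may be, and the answer depends on the sign of the change. A fixed change that raises the conditional mean for some pasts is detected from length $(\log n)/K$ on, with an explicit $K$. A fixed change that never raises it needs length $n^{1/p}$. For small changes, the exact boundary combines two information quantities and differs from the Gaussian one. A single test attains all these thresholds. Matching lower bounds are proved for Poisson and negative binomial epidemics.

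\section{Introduction}

In epidemiology and elsewhere, one often asks whether a series of counts has left its usual regime for a limited period. This is the epidemic change-point problem of Levin and Kline (1985) and Yao (1993). We study it when the conditional distribution of the counts is unknown.

Let $\{Y_t,\,t\in\Z\}$ take values in $\N_0$, and put $\mathcal F_t=\sigma(Y_s,\,s\le t)$. Let $\Theta\subset\R^d$ be compact, and let $(f_\theta)_{\theta\in\Theta}$ be known functions.

\medskip
{\bf Class} $\OD_T(f_\theta)$: for $T\subset\Z$, this is the set of processes such that
\[
\E(Y_t\mid\mathcal F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots)\qquad\text{for all }t\in T .
\]
It contains the usual INGARCH and INAR models; see Ahmad and Francq (2016). Diop and Kengne (2021a) introduced an epidemic change test $\widehat Q_n$ for this class. They obtained its null limit under a moment of order greater than four. They also proved its consistency when the size $\delta$ of the change is fixed and its length $\ell$ is proportional to $n$. Diop and Kengne (2021b) treat causal models in the same regime.

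Shorter epidemics have mostly been studied for a change in the mean. In Gaussian white noise of unit variance, the boundary is $\ell\delta^2=2\log(n/\ell)$; see D\"umbgen and Spokoiny (2001) and Chan and Walther (2013). K\"ohne and Mies (2025) reach this order for sub-Gaussian noise and allow weak dependence. With $p$ moments, the H\"older statistics of Ra\v{c}kauskas and Suquet (2004) are consistent if $\ell^{1/2+1/p}\delta\gg n^{1/p}$. For fixed $\delta$, this means $\ell\gg n^{2/(p+2)}$. Giraudo (2016) gives the underlying invariance principle for stationary martingale differences, and Kutta {\it et al.} (2025) treat functional data. Robust statistics do better under mixing or independence (Ra\v{c}kauskas and Wendler (2020), Li {\it et al.} (2023)), but neither property is available in $\OD_\Z(f_\theta)$.

\medskip
Firstly, we construct a test that is valid under weaker assumptions than those of Diop and Kengne (2021a). Put
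\begin{equation}\label{ab}
a=\log\frac n\ell,\qquad b=\Big(\log\frac{n}{(\ell\delta)^p}\Big)_+ .
\end{equation}
The test detects small changes above the curve
\begin{equation}\label{boundary}
\ell\delta^2=\frac{2(a-b)}{I}+\frac{2b}{I_+}.
\end{equation}
Here $I$ is the quasi-likelihood information in the direction of the change. The quantity $I_+$ is the part of $I$ carried by the pasts for which the conditional mean increases. For a fixed change, the test needs $\ell>(\log n)/K$ if the mean increases for some pasts, and $\ell\gg n^{1/p}$ otherwise. Both lengths are of smaller order than $n^{2/(p+2)}$.

Secondly, we show that no test improves on these thresholds, even if the law of the null process is known. The asymmetry has a simple cause. A process without change can imitate a decrease, by placing part of its conditional mean on a very large count that seldom occurs. It cannot imitate an increase in this way, because counts are non-negative. To our knowledge, the boundary (\ref{boundary}) is new.

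\medskip
Several tools are borrowed. Testing a mean with products of bets, and the constant $K$, go back in the independent case to work such as Honda and Takemura (2015). For their use in sequential change detection, see Shin {\it et al.} (2024), Ram and Ramdas (2026), and Saha and Ramdas (2026). We also use the recursion of Page (1954), quadratically penalized sums as in Delyon (2009), and the optimal weights of Godambe (1985). Hiding a mean in a rare large value is the idea of Bahadur and Savage (1956). Superposing rare patterns at sparse scales is a standard way to build ergodic counterexamples; see for instance Giraudo (2016).

Section 2 contains the assumptions. The test and the three theorems are in Section 3, and Section 4 illustrates them on an INARCH model. All proofs are in Section 5.

\section{Assumptions and information quantities}

We fix $p>2$ and use the following notations:
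\begin{itemize}
\item $\|x\|$ is the Euclidean norm, $\|X\|_r=(\E|X|^r)^{1/r}$, and $x_\pm=\max(\pm x,0)$;
\item $\bY_t=(Y_{t-1},\dots,Y_1,0,0,\dots)$ is the observed past at time $t$;
\item $\bZ=(Z_{-1},Z_{-2},\dots)$ for a stationary process $Z$;
\item a function $g$ on $\N_0^\N$ is \emph{local} if it has rational values and, for some $k$, depends only on $(y_1\wedge k,\dots,y_k\wedge k)$.
\end{itemize}
The local functions form a countable set. Every bounded measurable function of $\bZ$ is a bounded almost sure limit of local functions.

\medskip\noindent
{\bf Assumption A.} There are $\uc>0$ and non-negative sequences with $\bar\alpha:=\sum_k\alpha^{(0)}_k<1$ and $\sum_k\alpha_k^{(1)}<\infty$ such that the following holds on the set of $y$ with $\sum_k(\alpha_k^{(0)}+\alpha_k^{(1)})y_k<\infty$. The map $\theta\mapsto f_\theta(y)$ is continuously differentiable, $f_\theta(y)\ge\uc$, and
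\[
\sup_{\theta\in\Theta}\|\partial_\theta^if_\theta(y)-\partial_\theta^if_\theta(y')\|\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-y_k'|,\qquad i=0,1 .
\]
Moreover, $\rho:=\sum_{t\ge1}\rho_t^2<\infty$, where $\rho_t=\sum_{k\ge t}\alpha^{(0)}_k$.

\medskip
The last condition holds if $\alpha^{(0)}_k=O(k^{-\gamma})$ with $\gamma>3/2$. Thus {\bf A} follows from the assumptions of Diop and Kengne (2021a). It involves no second derivative and no decay rate for $\alpha_k^{(1)}$.

\medskip
$H_0$: the sample comes from a stationary ergodic process in $\OD_\Z(f_{\theta_1})$, for some $\theta_1\in\Theta$, with $\E Y_0^p<\infty$.

\medskip
Under the alternative, the law of the sample may depend on $n$. Let $T=T_n\subset\{1,\dots,n\}$ be intervals with $|T|\to\infty$, and let $\theta^{(n)}\to\theta^{(\infty)}$. Let $Z\in\OD_\Z(f_{\theta^{(\infty)}})$ be stationary, with $\E Z_0^p<\infty$. We call $T$ a \emph{regime with parameter $\theta^{(n)}$ and profile $Z$} if:
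\begin{enumerate}
\item[({\bf R1})] for each $n$, there is a process $Y'\in\OD_T(f_{\theta^{(n)}})$ with $Y'_t=Y_t$ on $T$, and $\sup_{n,t}\|Y_t'\|_p<\infty$;
\item[({\bf R2})] for all $k$, all words $\omega\in\N_0^k$ and all sequences of intervals $T'\subset T$, the number of occurrences of $\omega$ in $(Y_t)_{t\in T'}$ is $|T'|\,\prob((Z_1,\dots,Z_k)=\omega)+o_P(|T|)$.
\end{enumerate}

$H_1$: we have $\sup_n\max_{1\le t\le n}\|Y_t\|_p<\infty$, and the sample contains the two following regimes.
\begin{itemize}
\item A regime $T^0$ with $\liminf|T^0|/n>0$, a fixed parameter $\theta_1$ interior to $\Theta$, and a profile $Z^0$. None of the variables $(f_\theta-f_{\theta_1})(\bZ^0)$, $\theta\ne\theta_1$, and $c'\partial_\theta f_{\theta_1}(\bZ^0)$, $c\ne0$, vanishes almost surely.
\item A regime $T^*$ of length $\ell$, with a parameter $\theta_2\ne\theta_1$ and a profile $Z$. With $\delta=\|\theta_2-\theta_1\|$, one of the following holds:
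\begin{enumerate}
\item[({\bf F})] $\theta_2$ is fixed; we then put $h=(f_{\theta_2}-f_{\theta_1})(\bZ)/\delta$;
\item[({\bf L})] $\delta\to0$, $(\theta_2-\theta_1)/\delta\to u$ and $\ell\delta^2\to\infty$; we then put $h=u'\partial_\theta f_{\theta_1}(\bZ)$.
\end{enumerate}
In both cases, $\prob(h\neq0)>0$.
\end{itemize}

By the ergodic theorem, $H_1$ contains the alternative of Diop and Kengne (2021a), in which pieces of two stationary ergodic processes are joined. It also contains models in which the recursion runs through the breaks, as in Theorem \ref{th3} below. Since $(\ell\delta)^p\ge\ell$ for large $n$, the numbers (\ref{ab}) satisfy $0\le b\le a$.

Put $\lambda=f_{\theta_1}(\bZ)$, $\xi=Z_0/\lambda-1$ and $\sigma^2=\mathrm{Var}(Z_0\mid\bZ)$. With the convention $0/0=0$, define
\[
I=\E\frac{h^2}{\sigma^2},\quad I_+=\E\frac{h_+^2}{\sigma^2}\quad\text{under ({\bf L})},\qquad
K=\sup_{0\le\gamma\le1}\E\log\big(1+\gamma(\bZ)\xi\big)\quad\text{under ({\bf F})}.
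\]
The supremum runs over measurable functions $\gamma$. Each of $I_+$ and $K$ is positive exactly when $\prob(h>0)>0$.

\section{Change-point test and asymptotic results}

Let $g_1,g_2,\dots$ be a list of the local functions in which each one appears infinitely often and $|g_i|\le i$. Put $\xi_j(\theta)=Y_j/f_\theta(\bY_j)-1$ and
\[
\psi_i(x)=x-\frac{i+1}{2i}\,x^2,\qquad
F(v)=\begin{cases}e^v,&v\le0,\\ (1+v/p)^p,&v>0.\end{cases}
\]
For $n\ge2$, let $\mathcal E_n$ be the set of pairs $(\eta,m)$ with $\eta\in\{1,\frac12,\frac14,\dots\}$, $\eta^{-2}\le n$ and $m\in\{1,\eta^{-2}\}$. For given $\theta$, $i$ and $(\eta,m)$, define
\begin{align*}
V(r,s)&=\sum_{r<j\le s}\Big\{\psi_i\big(\eta g_i(\bY_j)\xi_j(\theta)\big)-\frac{\eta^2}{i}\Big\},\\
U(s,t)&=\sum_{s<j\le t}\Big\{\log\Big(1+\big(1\wedge\eta g_i(\bY_j)_+\big)\xi_j(\theta)\Big)-\frac{\eta^2}{i}\Big\},\\
A(r,s)&=\eta^{-p}F\big(\log(m\eta^p)+V(r,s)\big),\\
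R_{i,\eta,m}(\theta)&=\max_{r\le s}A(r,s)+\max_{r\le s\le t}\frac{A(r,s)\,e^{U(s,t)}}{(1+(t-r)/m)^4}.
\end{align*}
The maxima run over the multiples of $m$ in $[0,n]$.

One may read $A$ as the capital of a gambler who bets in both directions. A rare large count can make this gambler lose more than the capital. The function $F$ slows the growth beyond $\eta^{-p}$, so that the expected debt is covered by the $p$-th moment. From time $s$ on, the gambler bets only on increases, which creates no debt.

With $\eta_*=n^{-1/p}\log n$, set
\begin{align*}
w(\eta)&=(1+|\log(n\eta^2)|)^{-2}+(1+|\log(\eta/\eta_*)|)^{-2},\\
G_i(\theta)&=\frac1{\sqrt n}\max_{t\le n}\Big|\sum_{j=1}^tg_i(\bY_j)\big(Y_j-f_\theta(\bY_j)\big)\Big| .
\end{align*}
The test statistic is
\begin{equation}\label{stat}
S_n=\inf_{\theta\in\Theta}\ \sum_{i\ge1}2^{-i}\Big\{G_i(\theta)+\log\Big(1+\max_{(\eta,m)\in\mathcal E_n}\frac{w(\eta)R_{i,\eta,m}(\theta)}{n}\Big)\Big\}.
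\end{equation}
It requires no knowledge of $\theta_1$, $\theta_2$, $\ell$ or the conditional variance. The proofs are unchanged if the sum is stopped at any $i_n\to\infty$. The first theorem controls $S_n$ in the absence of change, for every sample size and without stationarity.

\begin{thm}\label{th1}
Assume {\bf A}, and put $c_0=11+3p+\log(1+\uc^{-p})+2\sqrt\rho+7\rho\,\uc^{-2}$. For all $n\ge2$, all $\theta\in\Theta$ and every process in $\OD_{\{1,\dots,n\}}(f_\theta)$,
\[
\E S_n\le c_0\Big(1+\sup_{t\le n}\E Y_t^p\Big).
\]
\end{thm}

For a level $\alpha\in(0,1)$, we reject $H_0$ when
\begin{equation}\label{test}
S_n>\frac{c_0}{\alpha}\Big(1+\frac1n\sum_{t=1}^nY_t^p\Big).
\end{equation}
By Markov's inequality and the ergodic theorem, the asymptotic size is at most $\alpha$. Under $H_1$, the right side of (\ref{test}) is $O_P(1)$. The next theorem therefore gives consistency in power.

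\begin{thm}\label{th2}
Assume {\bf A}, $H_1$, and one of the following conditions, where inequalities are required for large $n$:
\begin{enumerate}
\item[(i)] {\rm({\bf L})} holds and $\ell\delta^2\ge 2(a-b)/J+2b/J_+$ for some $0<J<I$ and $0<J_+<I_+$;
\item[(ii)] {\rm({\bf F})} holds and $\ell\ge(\log n)/K'$ for some $0<K'<K$;
\item[(iii)] $\ell\delta/n^{1/p}\to\infty$ and, in case {\rm({\bf L})}, $\ell\delta^2\ge2a/J$ for some $0<J<I$.
\end{enumerate}
Then $S_n\to\infty$ in probability. More precisely, $S_n/o_n\to\infty$ in probability for every positive sequence $o_n=o(s_n)$. Here $s_n=(\ell\delta^2)^{1/4}$ in cases (i) and (ii), and $s_n=(\ell\delta^2)^{1/4}\wedge\log(\ell\delta/n^{1/p})$ in case (iii).
\end{thm}

Case (iii) already contains the alternatives of Theorem 3.2 of Diop and Kengne (2021a). It also contains the whole H\"older range $\ell^{1/2+1/p}\delta\gg n^{1/p}$.

An exact asymptotic size can be obtained by power enhancement (Fan {\it et al.} (2015)). Let $o_n\to\infty$ slowly. By Theorem \ref{th1}, the statistic $\widehat Q_n+S_n/o_n$ has the same null limit as $\widehat Q_n$. Under the assumptions of Theorem 3.1 of Diop and Kengne (2021a), this limit is $\sup_{\tau_1<\tau_2}\|W_d(\tau_1)-W_d(\tau_2)\|^2$, where $W_d$ is a $d$-dimensional Brownian bridge. By Theorem \ref{th2}, the enhanced statistic diverges whenever $o_n=o(s_n)$.

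\medskip
We turn to lower bounds. Let $\Pi$ be a unit Poisson process. Let $\zeta$ be either the constant $1$ or an independent gamma variable with mean $1$. Denote by $P_x$ the law of $\Pi(\zeta x)$, which is Poisson or negative binomial with mean $x$. We assume $\|\zeta\|_p\,\bar\alpha<1$, which is automatic in the Poisson case. Let $Z$ be the stationary ergodic process with conditional law $P_{f_\theta(\bZ)}$, where $\theta=\theta_2$ under ({\bf F}) and $\theta=\theta_1$ under ({\bf L}). Its construction is recalled in Section 5.3.

\begin{thm}\label{th3}
Assume {\bf A}. Let $\theta_1$ be interior to $\Theta$, and suppose that none of the functions $f_\theta-f_{\theta_1}$, $\theta\ne\theta_1$, and $c'\partial_\theta f_{\theta_1}$, $c\ne0$, is identically zero. Let $\ell\to\infty$, and let $\theta_2\neq\theta_1$ satisfy {\rm({\bf F})} or {\rm({\bf L})}. Compute $I$, $I_+$ and $K$ with the above $Z$, and assume one of the following:
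\begin{enumerate}
\item[(i$'$)] {\rm({\bf L})} holds and $\ell\delta^2\le2(a-b)/J+2b/J_+$ for some $J>I$ and $J_+>I_+$;
\item[(ii$'$)] {\rm({\bf F})} holds and $\ell\le(\log n)/K'$ for some $K'>K$;
\item[(iii$'$)] $f_{\theta_2}\le f_{\theta_1}$ and $\ell\delta/n^{1/p}\to0$.
\end{enumerate}
Then there exist a law $\prob_0$ satisfying $H_0$ with parameter $\theta_1$, sample sizes $n_k\to\infty$, and laws $\prob_{n,s}$ for $n=n_k$ and $n/2\le s<n-\ell$, with the following properties.
\begin{enumerate}
\item[(a)] Under $\prob_{n,s}$, the process follows $\prob_0$ up to time $s$. Its conditional law is $P_{f_{\theta_2}(Y_{t-1},\dots)}$ for $s<t\le s+\ell$, and its conditional mean is given by $f_{\theta_1}$ afterwards. For any choice of $s=s(n)$, $H_1$ holds along $(n_k)$, with epidemic profile $Z$.
\item[(b)] Every sequence of tests $\varphi_n$ satisfies $\min_s\E_{n,s}\varphi_n\le\E_0\varphi_n+o(1)$ along $(n_k)$.
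\end{enumerate}
\end{thm}

Thus no test of asymptotic level $\alpha<1$ under $H_0$ is consistent in these cases. For Poisson and negative binomial epidemics, Theorems \ref{th2} and \ref{th3} match in the following three situations:
\begin{itemize}
\item every fixed change;
\item every small change with $I_+>0$;
\item every small change with $f_{\theta_2}\le f_{\theta_1}$.
\end{itemize}
In the last situation, the two requirements are $\ell\delta^2>2a/I$ and $\ell\delta\gg n^{1/p}$.

We do not settle the sequences lying on the boundary itself. Nor do we settle the small changes with $I_+=0$ that raise the mean at a higher order. The lower bound uses alternatives in which the recursion runs through the breaks, as in Diop and Kengne (2021b). Finally, the threshold in (\ref{test}) is conservative, and we make no claim about power in small samples.

\section{Examples}

Take the INARCH(1) model $f_\theta(y)=\theta^{[1]}+\theta^{[2]}y_1$, with $\theta^{[1]}\ge\uc$ and $0\le\theta^{[2]}\le\bar\alpha<1$ on $\Theta$. Assumption {\bf A} holds. We consider Poisson epidemics.

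Motivated by hospital admission data, Diop and Kengne (2021a) simulate a change from $(22.75,\,0.18)$ to $(14.5,\,0.05)$. This change lowers the conditional mean for every past. With $p=4$, its critical length is of order $n^{1/4}$, whereas the H\"older condition reads $\ell\gg n^{1/3}$. The reverse change has critical length $(\log n)/K$, for every $p$.

For a small change in the direction $u=(u_1,u_2)$, we have $h=u_1+u_2Z_{-1}$. If $u_1,u_2\ge0$, then $I_+=I$, and (\ref{boundary}) is the Gaussian boundary $\ell\delta^2I=2\log(n/\ell)$. If $u_1u_2<0$, then $0<I_+<I$. For $\ell=\lfloor n^\beta\rfloor$ with $0<\beta<1$, the boundary is then $\ell\delta^2=2c(\beta)\log n$, where
\[
c(\beta)=\frac{1-\beta}{I}\quad\text{if }\beta\ge\frac2p,\qquad
c(\beta)=\frac{(p/2-1)\beta}{I}+\frac{1-p\beta/2}{I_+}\quad\text{if }\beta<\frac2p .
\]
So the Gaussian constant is correct for $\beta\ge2/p$, and no test attains it for $\beta<2/p$.

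\section{Proofs of the main results}

The letters $c$ and $C$ stand for positive constants that may change from line to line. We write ``w.h.p.'' for ``with probability tending to one'', and we put $N=\ell\delta^2$.

\subsection{Proof of Theorem \ref{th1}}

The function $F$ is increasing, convex and continuously differentiable. Since $F'\le F$, we have $F(v+z)\le e^zF(v)$ for $z\ge0$.

\begin{lem}\label{lemF}
Let $x_0=1/(i+1)$. Then:
\begin{enumerate}
\item[(a)] $\psi_i(x)\le\log(1+x)$ for $x\ge-x_0$;
\item[(b)] $F(v+\psi_i(x))\le F(v)+F'(v)x+(x_-/x_0)^p$ for all real $v$ and $x$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
(a) The derivative of $\log(1+x)-\psi_i(x)$ is $x\{1+1/i-1/(1+x)\}$. It has the sign of $x$ on $(-x_0,\infty)$.

(b) Since $F'(v)e^{-v}$ is non-increasing, $F\circ\log$ is concave. Hence $F(v+\log(1+x))\le F(v)+F'(v)x$. Together with (a), this settles the case $x\ge-x_0$.

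Let $x<-x_0$ and $z=1+v_+/p$, so that $\psi_i(x)<0$ and $F'(v)\le z^{p-1}$. If $|x|\ge x_0z$, then $F(v+\psi_i(x))\le F(v)$ and $F'(v)|x|\le(|x|/x_0)^p$, which gives the claim.

Otherwise $z>1$, $x/z>-x_0$, and $F(v)+F'(v)x=z^p(1+x/z)>0$. If $v+\psi_i(x)\le0$, the left side of (b) is at most $1\le(|x|/x_0)^p$. If not, it equals
\[
z^p\Big(1+\frac{\psi_i(x)}{pz}\Big)^p\le z^pe^{\psi_i(x)/z}\le z^pe^{\psi_i(x/z)}\le z^p(1+x/z).
\]
\fin

We bound the sum in (\ref{stat}) at the true parameter $\theta$. Let $\mu=\sup_{t\le n}\E Y_t^p<\infty$ and $e_j=\sum_{k\ge j}\alpha_k^{(0)}Y_{j-k}$. Then
\[
|\E(Y_j\mid\mathcal F_{j-1})-f_\theta(\bY_j)|\le e_j,\qquad\|e_j\|_2\le\rho_j\mu^{1/p}.
\]
The inequalities of Doob and Cauchy--Schwarz give
\begin{equation}\label{EG}
\E G_i(\theta)\le i(2+\sqrt\rho)\mu^{1/p}.
\end{equation}

Fix $i$ and $(\eta,m)$. Put $x_j=\eta g_i(\bY_j)\xi_j(\theta)$ and $\kappa_j=i\eta e_j/\uc$. The conditional means of $x_j$ and of $(1\wedge\eta g_i(\bY_j)_+)\xi_j(\theta)$ are at most $\kappa_j$. Moreover,
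\[
\kappa_j\le\eta^2/i+i^3e_j^2/(4\uc^2).
\]
Define $\tilde V,\tilde U,\tilde A,\tilde R$ by replacing $\eta^2/i$ with $\kappa_j$ in the $j$-th terms of $V$ and $U$. Then
\begin{equation}\label{RR}
R_{i,\eta,m}(\theta)\le e^{D_i}\tilde R,\qquad D_i=\frac{i^3}{4\uc^2}\sum_{j\ge1}e_j^2,\qquad \E D_i\le\frac{i^3\rho\,\mu^{2/p}}{4\uc^2}.
\end{equation}
For fixed $s$, the process $e^{\tilde U(s,t)}$ is a supermartingale, because $(1+\kappa_j)e^{-\kappa_j}\le1$.

Let $v$ be $\mathcal F_{j-1}$-measurable. Lemma \ref{lemF}(b) at the point $v-\kappa_j$ and the convexity of $F$ give
\begin{equation}\label{step}
\E\big[\eta^{-p}F(v-\kappa_j+\psi_i(x_j))\mid\mathcal F_{j-1}\big]\le\eta^{-p}F(v)+z_j ,
\end{equation}
where $z_j=(i+1)^{2p}\,\E[(1+Y_j/\uc)^p\mid\mathcal F_{j-1}]$. Note that
\[
\E z_j\le C_i:=2^p(i+1)^{2p}(1+\uc^{-p})(1+\mu).
\]

Since $\tilde A(r,r)=m$, we obtain $\E[\tilde A(r,s)e^{\tilde U(s,t)}]\le C_im(1+q)$ when $t-r=qm$. There are at most $2n(1+q)/m$ such triples. Hence the second maximum in $\tilde R$ has mean at most $2nC_i\sum_{q\ge0}(1+q)^{-2}\le4nC_i$.

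For the first maximum and any integer $s\le n$, let $A_s^*$ be the maximum of $\tilde A(r,s)$ over the multiples $r\le s$ of $m$. Then $A^*_0=m$ and, by (\ref{step}),
\[
\E(A_s^*\mid\mathcal F_{s-1})\le A^*_{s-1}+z_s+m\one\{m\text{ divides }s\}.
\]
Stopping at the first passage above $x$ gives $\prob(\max_sA_s^*>x)\le3nC_i/x$. Therefore $\prob(\tilde R>x)\le14nC_i/x$.

We have $\sum_{\mathcal E_n}w(\eta)\le8\sum_{j\ge0}(1+j\log2)^{-2}\le20$. So $R_i^*=\max_{\mathcal E_n}w(\eta)\tilde R/n$ satisfies $\prob(R_i^*>x)\le280C_i/x$. Integrating this bound gives
\[
\E\log(1+R_i^*)\le1+\log(1+280C_i)\le7+\log C_i .
\]
Combine this with (\ref{EG}) and (\ref{RR}). Since $\sum2^{-i}i=2$, $\sum2^{-i}i^3=26$ and $\sum2^{-i}\log(i+1)\le\log3$, we get
\[
\E S_n\le7+3p+\log(1+\uc^{-p})+\mu+(4+2\sqrt\rho+7\rho\,\uc^{-2})(1+\mu)\le c_0(1+\mu).
\]
\fin

\subsection{Proof of Theorem \ref{th2}}

For $\theta\ne\theta_1$, put $h_\theta=(f_\theta-f_{\theta_1})/\|\theta-\theta_1\|$. Let $\mathcal L$ be the set of functions $\phi$ with
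\[
|\phi(0)|\le\beta_0,\qquad|\phi(y)-\phi(y')|\le\sum_{k\ge1}\beta_k|y_k-y'_k|,\qquad\text{where }\beta_k=\beta_0(\alpha_k^{(0)}+\alpha_k^{(1)}).
\]
For $\beta_0$ large, $\mathcal L$ contains all $f_\theta$, all $h_\theta$, and all $u'\partial_\theta f_{\theta_1}$ with $\|u\|=1$. For $h_\theta$, use the mean value theorem on a ball around $\theta_1$, and the Lipschitz bound on $f_\theta$ outside this ball. The set $\mathcal L$ has the envelope $\Gamma(y)=\beta_0+\sum_k\beta_ky_k$.

\begin{lem}\label{lemLLN}
Let $T$ be a regime with parameter $\theta^{(n)}$ and profile $Z$ in a sample with bounded $p$-th moments. Let $T'\subset T$ be intervals, and let $g$ be local.
\begin{enumerate}
\item[(a)] If $\Phi$ is continuous on $\R^5$ with at most quadratic growth, then
\[
\sup_{\phi\in\mathcal L^3}\Big|\sum_{t\in T'}\Phi\big(Y_t,g(\bY_t),\phi(\bY_t)\big)-|T'|\,\E\Phi\big(Z_0,g(\bZ),\phi(\bZ)\big)\Big|=o_P(|T|).
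\]
The same holds if $\bY_t$ is replaced by the complete past $\bY'_t$ of the process $Y'$ in {\rm({\bf R1})}.
\item[(b)] For $v=g$ and for $v=g/f_{\theta_1}$, we have $\sum_{t\in T'}v(\bY_t)\big(Y_t-f_{\theta^{(n)}}(\bY_t)\big)=O_P(|T|^{1/2})$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
(a) Since $p>2$, for each $\epsilon>0$ there is a bounded Lipschitz function within $\epsilon(1+\|x\|^p)$ of $\Phi(x)$. The envelope $\Gamma$ is bounded in $L^p$, so we may assume that $\Phi$ is bounded and Lipschitz.

Replace $\phi(y)$ by $\phi(y_1,\dots,y_k,0,\dots)$. The supremum over $\phi$ of the resulting error has mean at most $C|T|\sum_{j>k}\beta_j$. For $k$ large, the summand is now a bounded function of $(Y_{t-k},\dots,Y_t)$. The remaining error is thus at most $Ck$ plus $C$ times the $\ell^1$-distance between the counts of the words of length $k+1$ and $|T'|$ times their probabilities. By ({\bf R2}) and Scheff\'e's argument, this distance is $o_P(|T|)$.

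(b) With $\bY_t'$ in place of $\bY_t$, the sum is a martingale with variance $O(|T|)$. At the $j$-th point of $T$, the two pasts share their first $j-1$ coordinates. So the values of $g$ agree for large $j$, and those of $f_\theta$ differ by at most $C\rho_j$ in $L^2$. The two sums therefore differ in $L^1$ by at most $C+C\sum_{j\le|T|}\rho_j=O(|T|^{1/2})$.
\fin

In (a), it is enough that $\Phi$ be defined on a closed convex set containing its arguments, since we can compose it with the projection onto that set.

To prove the theorem, we show that every subsequence has a further subsequence along which $S_n\ge cs_n$ w.h.p. Put
\[
\Theta_n=\{\theta\in\Theta:\ \|\theta-\theta_1\|\le\delta(n\delta^2)^{-1/4}\}.
\]

\noindent\emph{Step 1: parameters outside $\Theta_n$.}
There are $i_0$ and $c$ such that $\max_{i\le i_0}|\E(g_ih_\theta)(\bZ^0)|\ge c$ for all $\theta\ne\theta_1$. If not, compactness gives a sequence $h_{\theta}$ converging pointwise, and under the envelope $\Gamma$, to a function that is orthogonal to all local functions under the law of $\bZ^0$. The limit has the form $h_{\theta'}$ or $u'\partial_\theta f_{\theta_1}$ and vanishes almost surely, which contradicts $H_1$.

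Now apply Lemma \ref{lemLLN} on $T^0$ to the decomposition $Y_t-f_\theta=(Y_t-f_{\theta_1})-\|\theta-\theta_1\|h_\theta$. W.h.p.,
\[
\inf_{\theta\notin\Theta_n}\max_{i\le i_0}G_i(\theta)\ge c(n\delta^2)^{1/4}\ge cs_n .
\]
It remains to find $i$ and $(\eta,m)$ such that, w.h.p.,
\begin{equation}\label{goal}
\inf_{\theta\in\Theta_n}\log\big(w(\eta)R_{i,\eta,m}(\theta)/n\big)\ge cs_n .
\end{equation}
All the estimates below are uniform in $\theta\in\Theta_n$.

\medskip\noindent\emph{Step 2: the sums $V$ and $U$.}
Let $g=g_i$ and $(r,s]\subset T^*$. Inside expectations, we write $g$ for $g(\bZ)$. We have
\[
|\xi_t(\theta)-\xi_t(\theta_1)|\le\uc^{-2}\|\theta-\theta_1\|Y_t\Gamma(\bY_t),\qquad
\xi_t(\theta_1)=\frac{Y_t-f_{\theta_2}(\bY_t)+\delta h_{\theta_2}(\bY_t)}{f_{\theta_1}(\bY_t)} .
\]
Here $\|\theta-\theta_1\|=o(\delta)$, $\sqrt\ell=o(\ell\delta)$ and $h_{\theta_2}(\bZ)\to h$. Lemma \ref{lemLLN} and dominated convergence therefore give
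\begin{equation}\label{Vexp}
V(r,s)=\eta\delta\Big\{(s-r)\E\frac{gh}{\lambda}+o_P(\ell)\Big\}-\eta^2\Big\{(s-r)\Big(\frac{i+1}{2i}\E g^2\xi^2+\frac1i\Big)+o_P(\ell)\Big\}.
\end{equation}
Suppose that $\eta\to0$. Since $\xi_t(\theta)\ge-1$, Lemma \ref{lemF}(a) shows that $U(r,s)$ is eventually at least the same expression with $g_+$ in place of $g$.

Put $\mathcal J(g)=\E[gh/\lambda-g^2\xi^2/2]$. Under ({\bf L}), we have $\E(\xi^2\mid\bZ)=\sigma^2/\lambda^2$. Let $\gamma_k$ be $\lambda h/\sigma^2$ clipped to $[-k,k]$. By monotone convergence, $2\mathcal J(\gamma_k)\to I$ and $2\mathcal J((\gamma_k)_+)\to I_+$.

Under ({\bf L}), we call \emph{matched pair} the pair in which $\eta$ is the largest power of $1/2$ not exceeding $\delta$, and $m=\eta^{-2}$. It satisfies $m=o(\ell)$. Along a subsequence, $\eta/\delta\to c_*\in[1/2,1]$. Given $J'<I$ and $J_+'<I_+$, approximating $\gamma_k/c_*$ yields a local $g$ with $2\mathcal J(c_*g)>J'$ and $2\mathcal J(c_*g_+)>J_+'$. Take $i$ large with $g_i=g$. By (\ref{Vexp}), if $\liminf(s-r)/\ell>0$, then w.h.p.
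\begin{equation}\label{VU}
V(r,s)\ge J'(s-r)\delta^2/2,\qquad U(r,s)\ge J_+'(s-r)\delta^2/2 .
\end{equation}
The matched pair also satisfies
\begin{equation}\label{sizes}
n\eta^2\le e^aN,\qquad n\eta^p\le e^bN^p,\qquad\text{and }w(\eta)\ge cN^{-2}\text{ if }a=O(N).
\end{equation}

\noindent\emph{Step 3: case (i).}
We use the matched pair, and we note that $a=O(N)$. Put $\tau=2(a-b)/(JN)\in[0,1]$, so that $b\le(1-\tau)J_+N/2$. Choose $\epsilon\in(0,1/2)$ with $J'=J/(1-2\epsilon)<I$ and $J'_+=J_+/(1-2\epsilon)<I_+$. There are multiples $r<s<t$ of $m$ with $(r,t]\subset T^*$ and
\[
s-r\ge\{(1-2\epsilon)\tau+\epsilon/2\}\ell,\qquad t-s\ge\{(1-2\epsilon)(1-\tau)+\epsilon/2\}\ell .
\]
By (\ref{VU}), w.h.p. $V(r,s)\ge a-b$ and $U(s,t)\ge b+\epsilon J_+N/4$. Since $F(v)\ge1\wedge e^v$, (\ref{sizes}) gives
\[
\log\frac{A(r,s)}n\ge\min\{-\log(n\eta^p),\,V(r,s)-\log(n\eta^2)\}\ge-b-p\log N .
\]
The weight $w$ and the denominator in $R$ cost only $O(\log N)$. So the left side of (\ref{goal}) is at least $cN$.

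\medskip\noindent\emph{Step 4: case (ii).}
By concavity, $\log(1+(1-\epsilon)\gamma\xi)\ge(1-\epsilon)\log(1+\gamma\xi)$. Hence there are $\epsilon>0$ and a local $g$ with $0\le g\le1-\epsilon$ and $\E\log(1+g\xi)>K'$. Take $\eta=m=1$, $i$ large with $g_i=g$, $(r,t]=T^*$ and $s=r$. Then $A(r,r)=1$. By Lemma \ref{lemLLN}(a), w.h.p.
\[
U(r,t)\ge(K'+c)\ell\ge\log n+c\ell .
\]
The weight and the denominator cost $O(\log\ell)$, so the left side of (\ref{goal}) is at least $c\ell$.

\medskip\noindent\emph{Step 5: case (iii).}
Put $L=\ell\delta/n^{1/p}\to\infty$. Along a subsequence, either $\delta>\eta_*$ for all $n$, or $\delta\le\eta_*$ for all $n$.

Suppose first that $\delta>\eta_*$. Let $\eta$ be the largest power of $1/2$ not exceeding $\eta_*$, and take $m=1$ and $(r,s]=T^*$. Since $\prob(h\ne0)>0$, some local $g$ has $\mathcal J(g)>0$. Take $i$ large with $g_i=g$. As $\eta\le\delta$, (\ref{Vexp}) gives $V(r,s)\ge c\ell\delta\eta\ge cL\log n$ w.h.p. This dominates $|\log\eta^p|=O(\log n)$. Hence
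\[
A(r,s)/n\ge c(L\log n)^p/(n\eta_*^p)=cL^p .
\]
Since $w(\eta)\ge c$, (\ref{goal}) follows.

Suppose now that $\delta\le\eta_*$. Then ({\bf L}) holds, and we use the matched pair. Take multiples $r,s$ of $m$ with $(r,s]\subset T^*$ and $s-r\sim\ell$. By (\ref{VU}), w.h.p. $V(r,s)\ge a+2c_1N$ for some $c_1>0$. With $z=n\eta^p$, (\ref{sizes}) then gives
\[
A(r,s)/n\ge F(\log z+c_1N)/z .
\]
If $\log z\ge-c_1N/2$, the right side is at least $cN^p/(n\delta^p)=cL^p$. Otherwise it is at least $e^{c_1N/2}$.

It remains to bound the weight. We have $w(\eta)\ge cN^{-2}$ by (\ref{sizes}). We also have $1\le\eta_*/\delta=L(\log n)/N$. Fix $\beta\in(2/p,1)$. If $\ell\le n^\beta$, then $N\ge2a/J\ge c\log n$. If $\ell>n^\beta$, then $L\ge n^{\beta/2-1/p}\ge\log n$. In both cases $\eta_*/\delta\le CL^2$, so that $w(\eta)\ge c(\log L)^{-2}$. Thus the left side of (\ref{goal}) is at least $c\min(N,\log L)$.
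\fin

\subsection{Proof of Theorem \ref{th3}}

We build one stationary process that contains, at infinitely many scales, rare episodes resembling the epidemic. Each of (i$'$)--(iii$'$) implies $\ell=o(n)$. Write $\lambda_t^j=f_{\theta_j}(Y_{t-1},Y_{t-2},\dots)$ for $j=1,2$, and put $M=\lceil\ell\delta\rceil$.

\medskip\noindent\emph{Imitating laws.}
For $x_1,x_2\ge\uc$, we define a law $\bar P_{x_1,x_2}$ with mean $x_1$.
\begin{itemize}
\item If $x_2\le x_1$, it is the convolution of $P_{x_2}$ with the law of $M\,\Pi((x_1-x_2)/M)$. Then
\begin{equation}\label{hide}
P_{x_2}(y)/\bar P_{x_1,x_2}(y)\le e^{(x_1-x_2)/M}.
\end{equation}
\item If $x_2>x_1$ and ({\bf L}) holds, it is $P_{x_1}$.
\item If $x_2>x_1$ and ({\bf F}) holds, it is $P_{x_2}(y)/\{1+\gamma(y/x_1-1)\}$, where $\gamma=\gamma(x_1,x_2)\in(0,1)$ solves
\[
\sum_{y\ge0}P_{x_2}(y)\,\frac{y/x_1-1}{1+\gamma(y/x_1-1)}=0 .
\]
\end{itemize}
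The last sum is continuous and strictly decreasing in $\gamma$. It is positive at $0$, and it tends to $-\infty$ at $1$ because of the term $y=0$. So $\gamma$ is well defined. It is continuous in $(x_1,x_2)$ if we set $\gamma=0$ for $x_2\le x_1$. The equation shows that $\bar P$ has mass one and mean $x_1$. This law is stochastically smaller than $P_{x_2}$, and $1-\gamma\ge P_{x_2}(0)\ge e^{-x_2}$. In all cases, $\bar P_{x_1,x_2}(y)$ is positive and continuous in $(x_1,x_2)$.

\medskip\noindent\emph{Episodes.}
An episode with parameters $\ell'\in\{0,\dots,\ell\}$ and $\vartheta>0$ consists of $\ell$ steps. During the first $\ell'$ steps, the conditional law of $Y_t$ is $P_{\lambda^1_t}$. Let $\Lambda'$ be the product of the ratios $P_{\lambda_t^2}(Y_t)/P_{\lambda_t^1}(Y_t)$ over these steps. During the remaining steps, the conditional law is
\[
\chi\bar P_{\lambda_t^1,\lambda_t^2}+(1-\chi)P_{\lambda^1_t},\qquad\chi=1\wedge(\Lambda'/\vartheta).
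\]
The conditional mean is always $\lambda_t^1$. By the \emph{epidemic}, we mean $\ell$ steps with conditional laws $P_{\lambda_t^2}$. Let $\Lambda$ be the likelihood ratio of the epidemic against the episode, given the past. Put $\pi^*=\min(1/\ell,\vartheta/M^p)$.

\medskip\noindent\emph{The null process.}
Take sample sizes $n_1<n_2<\cdots$ with $\ell_k$ increasing, and an episode for each of them. A subscript $k$ refers to $n=n_k$. Put $\pi_k=2^{-k}\pi_k^*$.

Let $X$ be a Markov chain whose states are $0$, of level $0$, and the pairs $(k,j)$ with $1\le j\le\ell_k$, of level $k$. For each $k$ above its current level, the chain jumps to $(k,1)$ with probability $\pi_k$. In the absence of such a jump, it moves from $(k,j)$ to $(k,j+1)$ if $j<\ell_k$, and to $0$ in the other cases. These moves do not depend on $Y$.

Given $X_t$ and the past, $Y_t$ has the law $P_{\lambda_t^1}$ if $X_t=0$. It has the law of step $j$ of the $k$-th episode if $X_t=(k,j)$. We call this transition mechanism \emph{the rule}. Under the rule, started from $0$ or stationary,
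\begin{equation}\label{level}
\prob(X_t\text{ has level }k)\le\ell_k\pi_k\le2^{-k}.
\end{equation}

\begin{lem}\label{lemExist}
There is a constant $B$, independent of the sample sizes and episodes chosen, with the following properties. The rule has a stationary ergodic solution with $\|Y_0\|_p\le B$. The bound $\|Y_t\|_p\le B$ is preserved during an epidemic that follows any past satisfying this bound. It is also preserved if an epidemic is inserted in the stationary solution and the rule then resumes from the state $(k,\ell_k)$.
\end{lem}

\noindent{\bf Proof.}
Every conditional law above has mean at most $\bar\lambda_t=\sup_\theta f_\theta(0)+\sum_k\alpha_k^{(0)}Y_{t-k}$. So the bound $\E Y_t\le B_1:=\sup_\theta f_\theta(0)/(1-\bar\alpha)$ propagates forward in time. It holds for the zero past, and for any integrable stationary solution.

Fix $c_2>\|\zeta\|_p$ with $c_2\bar\alpha<1$. For every $\epsilon>0$, we have $\E\Pi(x)^p\le(1+\epsilon)x^p+C_\epsilon x$ for all $x\ge0$. Hence the $p$-th moment of $P_x$ is at most $(c_2x)^p+C$. By Minkowski's inequality, that of $\bar P_{x_1,x_2}$ is at most
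\[
\{c_2\max(x_1,x_2)\}^p+C\{1+M^{p-1}(x_1-x_2)_+\}.
\]
It follows that
\begin{equation}\label{mom}
\|Y_t\|_p\le c_2\bar\alpha\sup_{s<t}\|Y_s\|_p+C(1+\E\Xi_t)^{1/p},
\end{equation}
where $\Xi_t=\chi M^{p-1}(\lambda_t^1-\lambda_t^2)_+$ during the second part of an episode, and $\Xi_t=0$ otherwise.

Let $j>\ell_k'$. Given the history up to time $t-j$, the event $X_t=(k,j)$ has probability at most $\pi_k$. On this event, $Y$ follows the $k$-th episode from time $t-j+1$, and
\[
\Xi_t\le\Lambda'\vartheta_k^{-1}M_k^{p-1}\delta_k\,\Gamma(Y_{t-1},Y_{t-2},\dots).
\]
Weighting by $\Lambda'$ turns the first $\ell_k'$ conditional laws of the episode into $P_{\lambda^2}$. The bound $B_1$ survives this change of measure, so the mean of $\Lambda'\Gamma$ is at most $C$. Summing over $j$ and $k$ gives
\[
\E\Xi_t\le C\sum_k\pi_k\ell_k\delta_kM_k^{p-1}/\vartheta_k\le C\sum_k2^{-k}.
\]
Thus (\ref{mom}) preserves the bound $B=C/(1-c_2\bar\alpha)$ in all the stated situations. It also preserves it when the rule is started from $X_t=Y_t=0$ for $t\le0$.

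For existence, we use the Krylov--Bogolyubov argument. Start the rule from zero, and average the laws of the first $q$ shifts of $(X,Y)$. The state space is countable, and these averages are tight by (\ref{level}) and the moment bound. Any limit as $q\to\infty$ is stationary and satisfies $\|Y_0\|_p\le B$.

We check that the limit obeys the rule. Let $Q(z\mid\text{past})$ be the transition probability to a given value $z$ of $(X_0,Y_0)$. It is a continuous function of finitely many past coordinates and finitely many values $\lambda^1_t,\lambda^2_t$. Setting the observations beyond a large lag to zero therefore changes it little in $L^1$, uniformly over the laws with $\sup_t\E Y_t\le B_1$. So the identities
\[
\E\big[\big(\one\{(X_0,Y_0)=z\}-Q(z\mid\text{past})\big)\one_E\big]=0,\qquad E\text{ a cylinder of the past},
\]
pass to the limit. Invariant events are measurable with respect to the past, up to null sets. Hence these countably many identities hold in almost every ergodic component. A set of components of positive measure has $\|Y_0\|_p\le B$, and we choose one of them.
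\fin

The profile $Z$ solves $Z_t=\Pi_t(\zeta_tf_\theta(Z_{t-1},\dots))$, with i.i.d.\ copies $(\Pi_t,\zeta_t)$ of $(\Pi,\zeta)$. Picard iteration from zero contracts in $L^1$ at rate $\bar\alpha$, and it stays bounded in $L^p$ as in (\ref{mom}). The limit is a factor of an i.i.d.\ sequence, so it is stationary and ergodic.

\begin{lem}\label{lemLR}
Let the epidemic follow a past with $\sup_t\|Y_t\|_p\le B$. Then it is a regime with parameter $\theta_2$ and profile $Z$. Moreover, along a subsequence, one can choose $\ell'$ and $\vartheta$ so that $\Lambda/(n\pi^*)\to0$ in probability under the epidemic, uniformly over such pasts.
\end{lem}

\noindent{\bf Proof.}
Our choices will not depend on the past, so it suffices to treat an arbitrary sequence of pasts. Condition ({\bf R1}) follows from Lemma \ref{lemExist}.

Drive the epidemic $T^*$ by the same $(\Pi_t,\zeta_t)$ as $Z$, and put $d_t=\E|Y_t-Z_t|$. Then $d_t\le C$ up to the end of $T^*$, and $d_t\le\sum_k\alpha_k^{(0)}d_{t-k}+o(1)$ uniformly on $T^*$. Hence
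\[
(1-\bar\alpha)\sum_{t\in T^*}d_t\le C\sum_{j\le\ell}\rho_j+o(\ell)=o(\ell).
\]
So $Y$ and $Z$ differ at $o_P(\ell)$ times of $T^*$, which proves ({\bf R2}).

Since $|\lambda_t^1-\lambda_t^2|\le\delta\Gamma$ and $M\ge\ell\delta$, the product of the bounds (\ref{hide}) over the epidemic is $O_P(1)$. Note also that $M^p\ge\ell$ for large $n$.

\smallskip
\emph{Case (iii$'$).} Take $\ell'=0$ and $\vartheta=1$, so that $\chi=1$. Then $\Lambda=O_P(1)$, while $n\pi^*=n/M^p\to\infty$.

\smallskip
\emph{Case (ii$'$).} Make the same choice. The function $\log\{1+\gamma(x_1,x_2)(y/x_1-1)\}$ is continuous and lies between $-x_2$ and $y/\uc$. Lemma \ref{lemLLN}(a) and the definition of $K$ give $\log\Lambda\le K\ell+o_P(\ell)$. On the other hand, $\log(n\pi^*)\ge K'\ell-O(\log\ell)$.

\smallskip
\emph{Case (i$'$).} Let $\mathsf v(x)=x+x^2\,\mathrm{Var}(\zeta)$ be the variance of $P_x$. We have $\partial_x\log P_x(y)=(y-x)/\mathsf v(x)$, so
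\[
\log\frac{P_{\lambda_t^2}(Y_t)}{P_{\lambda_t^1}(Y_t)}=(Y_t-\lambda_t^2)\int_{\lambda_t^1}^{\lambda_t^2}\frac{dx}{\mathsf v(x)}+\int_{\lambda_t^1}^{\lambda_t^2}\frac{\lambda_t^2-x}{\mathsf v(x)}\,dx .
\]
The first term is a martingale difference with conditional variance at most $C(\lambda_t^2-\lambda_t^1)^2$. If $\lambda_t^2\le2\lambda_t^1$, this holds because $\mathsf v(x)\ge\mathsf v(\lambda_t^2)/4$ on the range of integration. Otherwise it holds because $\mathsf v(x)(\int_{\uc}^xdz/\mathsf v(z))^2\le Cx^2$ for $x\ge\uc$. Sums of these terms are therefore $O_P(\sqrt N)$.

The second term equals $(\lambda_t^2-\lambda_t^1)^2/(2\mathsf v(x))$ for some $x$ between $\lambda_t^1$ and $\lambda_t^2$. Apply Lemma \ref{lemLLN}(a) to the two resulting bounds. The sum of the log ratios over an interval $T'\subset T^*$ is then
\[
|T'|\delta^2I/2+o_P(N).
\]
The same sum restricted to the times with $\lambda_t^2>\lambda_t^1$ is $|T'|\delta^2I_+/2+o_P(N)$.

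Suppose that $b/N\to0$ along a subsequence. Then $a\ge(J-o(1))N/2$. Take $\ell'=\ell$ and $\vartheta=M^p$. We get $\log(n\pi^*)=a$ and $\log\Lambda=IN/2+o_P(N)$, which gives the claim.

Otherwise $b\ge c_3N$ for some $c_3>0$, and $\log(n/M^p)=b+o(1)$. By (i$'$), there is $\tau\in[0,1]$ with
\[
\tau JN/2\le a-b,\qquad(1-\tau)J_+N/2\le b .
\]
Take $\ell'=\lfloor\tau\ell\rfloor$ and $\log\vartheta=\tau IN/2-\epsilon N$, where $0<\epsilon<c_3(1-I_+/J_+)$. Since $\log\Lambda'=\tau IN/2+o_P(N)$, we have $\chi=1$ w.h.p. On this event, the decreases in the second part cost only $O_P(1)$, by (\ref{hide}). Therefore
\begin{align*}
\log\Lambda&\le\tau IN/2+bI_+/J_++o_P(N),\\
\log(n\pi^*)=\min\{a,\ \log\vartheta+b+o(1)\}&\ge\tau IN/2+b-\epsilon N+o(1).
\end{align*}
The difference $\log\Lambda-\log(n\pi^*)$ tends to $-\infty$ in probability.
\fin

We can now prove the theorem. By Lemma \ref{lemLR}, we may choose the $n_k$ so sparse that $\ell_k\le n_k/10$ and, under the $k$-th epidemic,
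\begin{equation}\label{sparse}
\prob(\Lambda>n_k\pi_k/k)\le1/k
\end{equation}
for every past satisfying the bound $B$. Let $\prob_0$ be the law given by Lemma \ref{lemExist}. All the conditional means equal $\lambda_t^1$, so $Y$ satisfies $H_0$ under $\prob_0$.

For $n=n_k$, define $\prob_{n,s}$ as follows. Run $\prob_0$ up to time $s$. Then insert the epidemic, with $X_{s+j}=(k,j)$ for $1\le j\le\ell$. Finally, resume the rule.

\medskip\noindent\emph{Proof of (a).}
Take $T^0=\{1,\dots,s\}$. In view of Lemmas \ref{lemExist} and \ref{lemLR}, only the non-vanishing conditions in $H_1$ remain to be checked. Let $\phi\in\mathcal L$ be not identically zero. Then $\phi(y)\ne0$ for some finitely supported $y$. For $q$ large, the event $\sum_{j>q}\beta_jY_{-j}<|\phi(y)|$ has positive $\prob_0$-probability. All conditional laws have full support, so this remains true if we also require $Y_{-j}=y_j$ for $j\le q$. On the resulting event, $\phi(Y_{-1},Y_{-2},\dots)\ne0$. The same argument applies to $Z$.

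\medskip\noindent\emph{Proof of (b).}
We work with the laws of $(X,Y)$. Let $E_s$ be the event that $X_s$ has level below $k$ and $X_{s+\ell}=(k,\ell)$. On $E_s$, the density of $\prob_{n,s}$ with respect to $\prob_0$ is $\Lambda_s/\pi'$. Here $\Lambda_s$ is the ratio $\Lambda$ computed on $(s,s+\ell]$, and
\[
\pi'=\pi_k\Big(1-\sum_{j>k}\pi_j\Big)^{\ell-1}\ge\pi_k/2 .
\]
Put
\[
W_s=\frac{\Lambda_s}{\pi'}\,\one_{E_s}\,\one\{\Lambda_s\le n\pi_k/k\}.
\]
Then $W_s\le2n/k$, and the conditional $\prob_0$-mean of $W_s$ given the history up to time $s$ is at most $1$. By (\ref{level}) and (\ref{sparse}), $\E_0W_s\ge1-2^{1-k}-1/k$.

If $s<s'\le s+\ell$, then $E_s$ and $E_{s'}$ are disjoint. If $s'>s+\ell$, conditioning at time $s'$ gives $\E_0W_sW_{s'}\le1$. Let $\bar W$ be the average of the $W_s$ over $n/2\le s<n-\ell$. For large $k$, this range contains at least $n/3$ integers. Hence
\[
\E_0\bar W\to1,\qquad\E_0\bar W^2\le1+6/k,
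\]
and so $\E_0|\bar W-1|\to0$. For any test $\varphi_n$ with values in $[0,1]$, we conclude that
\[
\max_s\E_{n,s}(1-\varphi_n)\ge\E_0\big[\bar W(1-\varphi_n)\big]\ge1-\E_0\varphi_n-o(1).
\]
\fin

\end{document}
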